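# The Value of Monitoring a Deteriorating Market in Release Management

Claude

*Autonomous unpublished manuscript*

A release manager develops \(n\) features while an exogenous market with \(d\) drivers deteriorates. Adelman and Mancini showed that she can ignore a scalar market when revenue is multiplicatively separable and releases carry no fixed cost. We determine, to leading order, how much she can lose by ignoring the market without separability. We assume no fixed costs, monotone development times, monotone submodular revenue whose increments fall as the market worsens, and i.i.d. order-preserving adverse shocks at Poisson times. The gain of an optimal policy is then at most \(e(d+5d^{2/3}+4)\) times that of the best fixed release sequence, however the drivers are correlated. The factor is at most \(e(d+4)\) for independent drivers, and at most \((e+o(1))\ln n\) for any \(d\) when development times are superadditive. Both leading terms are best possible. With superadditive times, an explicit open-loop index rule meets the same bounds up to an additive term proportional to the ratio of the longest to the shortest feature.

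*Key words:* release management; quasi-open-loop policies; adaptivity gap; shock models; submodularity

## 1. Introduction

A firm that commits to a product roadmap gives up the chance to respond to the market. Rivals improve, customer segments drift away, and features lose their appeal at different rates. A manager who watches these changes can direct her team to whatever is still worth building. This paper asks how much that ability can be worth.

Adelman and Mancini (2014, 2016) identified a case in which it is worth nothing. Their market is a scalar compound Poisson process, and each shock reduces the revenue of every possible product by the same percentage. Under this *multiplicative separability* condition, and without fixed costs, a fixed release sequence is optimal. They note that the condition is restrictive, and ask how it relates to models of consumer choice.

We remove separability and let the market have \(d\) drivers with arbitrarily dependent shocks. In exchange, we assume that features are substitutes and that enlarging a release does not shorten its development. We keep the assumptions that the market only worsens and that releases carry no fixed cost. Let \(V^*\) and \(V^\circ\) be the gains of an optimal policy and of the best fixed sequence. Theorems 1 and 3 show that, over all such instances with \(d\) drivers,
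\[
ed\;\le\;\sup \frac{V^*}{V^\circ}\;\le\; e\,(d+5d^{2/3}+4).
\]
Over instances with \(n\) features, superadditive development times and any number of drivers,
\[
\sup \frac{V^*}{V^\circ}=(e+o(1))\ln n .
\]
The upper bounds do not depend on the discount rate, the frequency or size of shocks, or the range of revenues.

The constant has a simple explanation. Suppose that a feature which becomes obsolete at rate \(a\) is worth \(a\) while it remains relevant. A manager who commits in advance to a feature for time \(t\) expects at most \(\max_a ae^{-at}=1/(et)\). A manager who looks first can choose the most fragile feature that has survived. She can find one with \(a\approx d/t\), or with \(a\approx(\ln n)/t\) if each feature has its own driver. We prove that dependence, substitution and unequal development times give her no further advantage to leading order.

We review related work in §2, formulate the model in §3, and state our assumptions in §4. Section 5 proves the upper bounds and analyzes an index rule. Section 6 gives the lower bounds and shows that complementary features, market recoveries and fixed costs each make the ratio linear in \(n\). Open questions appear in §7.

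## 2. Literature Review

The closest work is that of Adelman and Mancini (2014, 2016), who give conditions under which the exogenous state can be ignored without loss. To our knowledge, no published result bounds the loss in terms of the dimension of the market when their conditions fail.

The ratio \(V^*/V^\circ\) is an *adaptivity gap* in the sense of Dean et al. (2008). Sharp constant gaps are known for submodular objectives (Asadpour and Nazerzadeh 2016, Bradac et al. 2019). In those models, items have independent outcomes that are revealed on selection. In ours, one process moves the values of all items, and it is observed before selection. Work on depleting or decaying rewards (Chan and Farias 2009, Master et al. 2016) and on impatient customers (Cygan et al. 2013) gives guarantees for simple policies that do observe the state.

We borrow several tools. The aging property of passage times goes back to Esary et al. (1973) and Brown and Chaganty (1983), and we use the version of Shaked and Shanthikumar (1987). Dimension enters through the tolerance regions of Wald (1943) and Tukey (1947), much as it does in scenario optimization (Campi and Garatti 2008). We truncate durations as in Dean et al. (2008), use Poisson sampling in the spirit of Calinescu et al. (2007), and compare two solutions through their union as in Fisher et al. (1978).

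## 3. Formulation

**3.1. Description.** Let \(N\) be the set of \(n\) available features. The market state \(X_t\) lies in a Borel subset of \(\mathbb R^d\), ordered coordinatewise, and larger states are worse for the firm. We call its coordinates *drivers*. When the features in \(S\) have been added to the initial product, revenue accrues at rate \(g(X_t,S)\) and is discounted at rate \(\beta>0\).

A *bundle* is a nonempty set \(\phi\subseteq N\). Developing it takes a deterministic time \(\tau(\phi)\in(0,\infty)\), after which it is released. Bundles are developed one at a time and without interruption. There is no fixed cost.

**3.2. Policies and Gains.** A policy \(\pi\) starts disjoint bundles \(\phi_1,\phi_2,\dots\) at stopping times \(b_1,b_2,\dots\), where \(b_{i+1}\ge b_i+\tau(\phi_i)\). It chooses \(\phi_i\) from the market history up to \(b_i\), and it may idle or stop early. Write \(O_i=\phi_1\cup\dots\cup\phi_i\), and let \(S_t\) be the set released by time \(t\). The *gain* of \(\pi\) is
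\[
V^\pi=E\int_0^\infty e^{-\beta t}\,[g(X_t,S_t)-g(X_t,\emptyset)]\,dt. \tag{1}
\]
Let \(V^*=\sup_\pi V^\pi\). Let \(V^\circ\) be the largest gain of a deterministic sequence of bundles developed back to back. Such a sequence is a quasi-open-loop policy in the terminology of Adelman and Mancini. Since revenue will be nonnegative, our upper bounds for gains also hold for total revenues.

## 4. Assumptions

Assumptions 1–3 are in force except in §6.2.

**4.1. Revenues and Development Times.** For any \(\phi,A\subseteq N\), let \(\Delta(\phi\mid A,x)=g(x,A\cup\phi)-g(x,A)\).

**Assumption 1.** *The function \(g\) is nonnegative, bounded and measurable. The increment \(\Delta(\phi\mid A,x)\) is nonnegative, nonincreasing in \(x\), and nonincreasing in \(A\).*

The first two conditions on \(\Delta\) are a weak form of Assumption 5 of Adelman and Mancini (2014). The third is submodularity. A nonseparable example is the attraction model with \(d\) customer segments,
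\[
g(x,S)=\sum_{i=1}^d m_i\frac{z_i(S)}{z_i(S)+x_i}.
\]
Here \(m_i\ge0\), each \(z_i\) is positive, monotone and submodular, and the rivals' attractiveness satisfies \(x_i\ge z_i(N)\).

**Assumption 2.** *If \(\phi\subseteq\phi'\), then \(\tau(\phi)\le\tau(\phi')\).*

We call \(\tau\) *superadditive* if \(\tau(\phi\cup\phi')\ge\tau(\phi)+\tau(\phi')\) for disjoint bundles.

**4.2. The Market Process.**

**Assumption 3.** *The market starts at \(x_0\) and changes only at the events of a Poisson process of rate \(\lambda\). The \(k\)th event replaces the state \(x\) by \(\Phi(x,\xi_k)\), where the \(\xi_k\) are i.i.d. and independent of the event times. The map \(\Phi\) is measurable and nondecreasing in \(x\), and \(\Phi(x,\xi)\ge x\).*

The market of Adelman and Mancini has \(d=1\) and \(\Phi(x,\xi)=\xi x\) with \(\xi\ge1\). Assumption 3 also allows one shock to move many drivers, and one driver to accelerate another. A set of states is *lower* if it contains every state below any of its members.

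**Lemma 1.** *Let \(C,C_1,\dots,C_J\) be measurable lower sets.*

*(i) If \(0<\theta\le t\), then \(P(X_\theta\in C)\ge P(X_t\in C)^{\theta/t}\).*

*(ii) \(P(X_t\in C_1\cap\dots\cap C_J)\ge\prod_j P(X_t\in C_j)\).*

*(iii) If \(k\theta\le t\), there are independent copies \(Z_1,\dots,Z_k\) of \(X_\theta\) such that \(X_t\ge Z_l\) for every \(l\).*

*Proof.* Shaked and Shanthikumar (1987) prove that the first passage time \(T\) of a stochastically monotone, increasing, regular Markov jump process into an upper set has increasing failure rate average. That is, \(P(T>t)^{1/t}\) is nonincreasing in \(t\). Applying this to the complement of \(C\) gives (i).

By Assumption 3, deleting shocks can only lower \(X_t\). Each event \(\{X_t\in C_j\}\) is therefore a decreasing event of the marked Poisson process. Such events are positively correlated by the Harris–FKG inequality (Last and Penrose 2017, Theorem 20.4), which gives (ii). For (iii), obtain \(Z_l\) by applying to \(x_0\) only the shocks in \(((l-1)\theta,l\theta]\). □

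**4.3. Release Values.** The value of starting \(\phi\) in state \(x\), when \(A\) is already released, is
\[
w(\phi\mid A,x)=E\Big[\int_{\tau(\phi)}^\infty e^{-\beta u}\Delta(\phi\mid A,X_u)\,du\;\Big|\;X_0=x\Big].
\]
It is bounded, nonnegative and nonincreasing in \(A\). Applying the same shocks to two ordered initial states shows that it is also nonincreasing in \(x\). Telescoping (1) and using the strong Markov property gives
\[
V^\pi=E\sum_i e^{-\beta b_i}\,w(\phi_i\mid O_{i-1},X_{b_i}). \tag{2}
\]

A *list* is a finite deterministic sequence of bundles that may overlap. We run its bundles back to back, give each its full development time, and let \(A(t)\) be the union of those completed by time \(t\). Its gain is defined by (1) and satisfies (2). This gain is at most \(V^\circ\), because deleting repeated features delays no release by Assumption 2.

**Lemma 2.** *For every policy \(\pi\) and every list with gain \(R\),*
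\[
E\sum_i e^{-\beta b_i}\,w(\phi_i\mid O_{i-1}\cup A(b_i),X_{b_i})\;\ge\;V^\pi-R .
\]

*Proof.* The left side equals
\[
E\int_0^\infty e^{-\beta t}\sum_{i:\,b_i+\tau(\phi_i)\le t}\Delta(\phi_i\mid O_{i-1}\cup A(b_i),X_t)\,dt .
\]
Replacing \(A(b_i)\) by its superset \(A(t)\) can only lower each term. The sum then telescopes to \(g(X_t,S_t\cup A(t))-g(X_t,A(t))\), which is at least \(g(X_t,S_t)-g(X_t,A(t))\). □

## 5. Upper Bounds on the Value of Monitoring

Fix a family \(\mathcal B\) of bundles such that restricting policies to \(\mathcal B\) does not change \(V^*\). We may always take all bundles. If \(\tau\) is superadditive, we take the \(n\) singletons, since developing a bundle one feature at a time and then idling delays nothing.

**5.1. Safe States.** A release chosen after seeing a state \(x\) could have been scheduled in advance for an earlier time, when the market was likely to be no worse than \(x\). We first measure how much earlier that time must be.

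**Definition 1.** For \(s>0\) and \(A\subseteq N\), a state \(x\) is *\((s,A)\)-safe* if
\[
P\big(w(\phi\mid A,X_{2s})\ge w(\phi\mid A,x)\big)\ge e^{-2}\qquad\forall\phi\in\mathcal B .
\]
Fix \(\delta\in[0,1/e)\). For a probability law \(\mathcal A\) on the subsets of \(N\), a time \(t\) is *\((s,\mathcal A)\)-safe* if
\[
t\ge2s\quad\text{and}\quad \mathcal A\{A: X_t\text{ is not }(s,A)\text{-safe}\}\le\delta .
\]

The set \(\{y:w(\phi\mid A,y)\ge w(\phi\mid A,x)\}\) is lower. Hence, by Lemma 1(i), every \((s,A)\)-safe state \(x\ge x_0\) satisfies
\[
E\,w(\phi\mid A,X_\theta)\ge e^{-\theta/s}\,w(\phi\mid A,x)\qquad\forall\phi\in\mathcal B,\;\;0\le\theta\le2s. \tag{3}
\]

A state above a safe state is safe, and \(X\) is nondecreasing. The times that are not \((s,\mathcal A)\)-safe therefore form an interval beginning at zero. Denote its length by \(\rho(s,\mathcal A)\), and define
\[
D_\delta=\sup_{s,\mathcal A}\frac{E\rho(s,\mathcal A)}{s}
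=\sup_{s,\mathcal A}\Big[2+\int_2^\infty P\big(\text{time }sz\text{ is not }(s,\mathcal A)\text{-safe}\big)\,dz\Big]. \tag{4}
\]

Let \(\Gamma_m\) denote a sum of \(m\) independent exponential variables of mean one. The next lemma is essentially due to Wald (1943). Appendix A contains a proof.

**Lemma 3.** *Let \(M\) be the coordinatewise maximum of \(k\ge m\) i.i.d. vectors in \(\mathbb R^m\) with distribution function \(F\). Then \(-(k-m+1)\ln F(M)\) is stochastically at most \(\Gamma_m\).*

**Proposition 1.**

*(i) \(D_0\le d+5d^{2/3}+2\).*

*(ii) If the drivers are independent processes, then \(D_0\le d+2\).*

*(iii) If \(\delta>0\) and \(|\mathcal B|/\delta\ge e^2\), then \(D_\delta\le 1+\ln(|\mathcal B|/\delta)\).*

*Proof.* Let \(F_t(x)=P(X_t\le x)\). Since \(w\) is nonincreasing in the state, a state with \(F_{2s}(x)\ge e^{-2}\) is \((s,A)\)-safe for every \(A\). So, for \(z\ge2\), time \(sz\) can be unsafe only if
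\[
F_{2s}(X_{sz})<e^{-2}. \tag{5}
\]

(i) Divide the drivers into \(J=\lceil d^{1/3}\rceil\) nonempty groups whose sizes \(m_j\) are at most \(m=\lceil d/J\rceil\). Let \(z\ge2m\) and \(k=\lfloor z/2\rfloor\). By Lemma 1(iii), \(X_{sz}\) dominates the coordinatewise maximum \(M\) of \(k\) independent copies of \(X_{2s}\).

Let \(F^j\) be the distribution function of group \(j\) of \(X_{2s}\), and let \(M^j\) be the corresponding part of \(M\). Lemma 1(ii) gives
\[
F_{2s}(X_{sz})\ge F_{2s}(M)\ge\prod_jF^j(M^j).
\]
Put \(Y_j=-(k-m+1)\ln F^j(M^j)\). Then (5) implies
\[
\sum_jY_j>2(k-m+1)>z-2m .
\]

By Lemma 3, \(Y_j\) is stochastically at most \(\Gamma_{m_j}\), which has mean and variance \(m_j\). Whatever the dependence between groups, the triangle inequality in \(L^2\) yields
\[
\Big\|\Big(\sum_jY_j-d\Big)^+\Big\|_2\le\sum_j\|(Y_j-m_j)^+\|_2\le\sum_j\sqrt{m_j}\le\sqrt{Jd}.
\]
At \(z=d+2m+y\) with \(y>0\), the probability of (5) is thus at most \(\min\{1,Jd/y^2\}\). Substituting in (4) gives \(D_0\le d+2m+2\sqrt{Jd}\). The claim follows from \(m\le d^{2/3}+1\) and \(J\le2d^{1/3}\).

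(ii) By Lemma 1(i), (5) implies \(-\ln F_{sz}(X_{sz})>z\). Under independence, \(F_{sz}(X_{sz})\) is a product of \(d\) independent variables, each stochastically at least uniform on \([0,1]\). So (5) has probability at most \(P(\Gamma_d>z)\), and (4) gives \(D_0\le2+d\).

(iii) Fix \(A\) and \(\phi\). Let \(W_t=w(\phi\mid A,X_t)\) and \(G_t(y)=P(W_t\ge y)\). By Lemma 1(i), the event \(G_{2s}(W_{sz})<e^{-2}\) implies \(G_{sz}(W_{sz})<e^{-z}\). The latter event has probability at most \(e^{-z}\), because \(G_t(W_t)\) is stochastically at least uniform.

Thus \(X_{sz}\) fails to be \((s,A)\)-safe with probability at most \(|\mathcal B|e^{-z}\). Averaging over \(A\) and applying Markov's inequality bounds the integrand in (4) by \(\min\{1,|\mathcal B|e^{-z}/\delta\}\). Integration gives the claim. □

**5.2. An Equilibrium Release List.** We would like to sample the releases of a given policy and move each one early enough that (3) applies. There is a circularity: the safety of a state depends on the features already released, and those depend on the sample. We resolve it with a fixed point.

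**Proposition 2.** *For every \(\delta\in[0,1/e)\),*
\[
V^*\le\frac{e\,(D_\delta+2)}{1-e\delta}\,V^\circ .
\]

*Proof.* Fix \(\eta>0\). Let \(s_0=0\), and choose \(s_1>0\) with \(\lambda s_1\le1\) and \(2s_1<\min_\phi\tau(\phi)\). Put \(s_{k+1}=(1+\eta)s_k\) for \(k\ge1\), and choose \(H\) with \(s_H\ge n\tau(N)\). We call \(0,\dots,H\) *labels*.

Define \(c_0(\phi)=1\), and \(c_k(\phi)=\min\{1,\tau(\phi)/s_k\}\) for \(k\ge1\). Let \(\mathcal P\) be the compact polytope of nonnegative vectors \(\nu\) satisfying
\[
\sum_{l\le k}\sum_{\phi\in\mathcal B}c_k(\phi)\,\nu(\phi,l)\le1,\qquad k=0,\dots,H. \tag{6}
\]

*Step 1: a random list.* Given \(\nu\in\mathcal P\), draw a Poisson number of copies of each pair \((\phi,k)\), with mean \(\nu(\phi,k)\). The draws are independent of each other and of the market. Arrange the copies by increasing label, breaking ties in a fixed way. Let \(A_k\) and \(\theta_k\) be the union and the total development time of the copies with label at most \(k\). Define
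\[
r_\nu(\phi,k)=E\big[e^{-\beta\theta_k}w(\phi\mid A_k,X_{\theta_k})\big].
\]

The predecessors of a copy with label \(k\) are among the other copies with label at most \(k\). Treating all of those as predecessors can only lower its contribution to (2). A Poisson variable \(Y\) satisfies \(E[Yh(Y-1)]=E[Y]\,E[h(Y)]\) for bounded \(h\). Applying this identity to each pair shows that the expected gain of the list is at least \(\langle\nu,r_\nu\rangle\). Hence \(V^\circ\ge\langle\nu,r_\nu\rangle\).

*Step 2: the fixed point.* The vector \(r_\nu\) is continuous in \(\nu\), since it is the expectation of a bounded function of finitely many Poisson variables. By Brouwer's theorem, the map that sends \(\nu\) to the Euclidean projection of \(\nu+r_\nu\) onto \(\mathcal P\) has a fixed point \(\nu^*\). Writing \(r=r_{\nu^*}\), the projection inequality gives
\[
V^\circ\ge\langle\nu^*,r\rangle\ge\langle\nu,r\rangle\qquad\forall\nu\in\mathcal P. \tag{7}
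\]
From now on the list is drawn from \(\nu^*\), and \(\mathcal A_k\) denotes the law of \(A_k\).

*Step 3: the cost of delay.* Let \(\chi_0=1\{\theta_0=0\}\), and \(\chi_k=e^{-\theta_k/s_k}1\{\theta_k\le2s_k\}\) for \(k\ge1\). We claim that
\[
E\chi_k\ge1/e. \tag{8}
\]
For \(k=0\) this follows directly from (6).

For \(k\ge1\), consider the copies with label at most \(k\), and call one *long* if its development time exceeds \(s_k\). Let \(1-a\) be the expected number of long copies, and let \(s_kU\) be the total time of the others. By (6), \(a\in[0,1]\) and \(EU\le a\). With probability \(e^{-(1-a)}\) there is no long copy, and this event is independent of \(U\). Convexity of \(e^{-u}\), together with \(1+a\le2\), gives
\[
e^{-u}1\{u\le2\}\ge e^{-a}(1+a-u)\qquad\forall u\ge0 .
\]
Therefore \(E\chi_k\ge e^{-(1-a)}e^{-a}\), which is (8).

*Step 4: a policy yields a point of \(\mathcal P\).* Let \(\pi\) use only bundles in \(\mathcal B\). Give its \(i\)th release the largest label \(k\ge1\) for which time \(b_i\) is \((s_k,\mathcal A_k)\)-safe, or label 0 if there is none. These labels depend on the law of the list but not on its realization. Let \(\mu(\phi,k)\) be the expected number of releases of \(\phi\) with label \(k\), and put \(K=1+(1+\eta)D_\delta\). We verify (6) for \(\mu/K\).

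For \(k=0\), note that no shock occurs by time \(2s_1\) with probability at least \(e^{-2}\). Every state \(x\ge x_0\) is therefore \((s_1,A)\)-safe for all \(A\). A release with label 0 must then start before \(2s_1\), and there is at most one such release.

For \(1\le k<H\), each release with label at most \(k\) starts by time \(\rho=\rho(s_{k+1},\mathcal A_{k+1})\). All but the last of them also finish by that time. Their total \(c_k\)-weight is at most \(1+\rho/s_k\), whose expectation is at most \(K\).

For \(k=H\), the total weight is at most \(n\tau(N)/s_H\le1\). Thus \(\mu/K\in\mathcal P\).

*Step 5: the value of that point.* Let \(A(\cdot)\) be the release path of the random list, and put
\[
w_i=w(\phi_i\mid O_{i-1},X_{b_i}),\qquad w_i'=w(\phi_i\mid O_{i-1}\cup A(b_i),X_{b_i})\le w_i .
\]
Fix a market path and a release \(i\) with label \(k\). Write \(E'\) for expectation over the list alone. If \(k\ge1\), let \(\chi\) be \(\chi_k\) times the indicator that \(X_{b_i}\) is \((s_k,A_k)\)-safe. If \(k=0\), let \(\chi=\chi_0\). By (8) and the choice of label, \(E'\chi\ge1/e-\delta\).

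When \(\chi>0\), we have \(\theta_k\le2s_k\le b_i\), and so \(A_k\subseteq A(b_i)\). Condition on the list in the definition of \(r(\phi_i,k)\), and apply (3) with \(x=X_{b_i}\). For \(k=0\), use \(x_0\le X_{b_i}\) instead. Since \(\chi\le1\), we obtain
\[
r(\phi_i,k)\ge e^{-\beta b_i}E'[\chi w_i']\ge e^{-\beta b_i}\big[(1/e-\delta)\,w_i-E'(w_i-w_i')\big].
\]

Now sum over \(i\) and average over the market. By (2) and Lemma 2, \(E\sum_ie^{-\beta b_i}(w_i-w_i')\le V^\circ\) for every realization of the list. Together with (7), this gives
\[
KV^\circ\ge\langle\mu,r\rangle\ge(1/e-\delta)V^\pi-V^\circ .
\]
Take the supremum over \(\pi\) and let \(\eta\to0\). □

**5.3. The Main Bounds.**

**Theorem 1.** *Under Assumptions 1–3 and with no fixed costs, \(V^*\le\Lambda V^\circ\) for each of the following factors:*

*(i) \(\Lambda=e(d+5d^{2/3}+4)\);*

*(ii) \(\Lambda=e(d+4)\), if the drivers are independent;*

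*(iii) \(\Lambda=e\big(\ln n+\ln(1+\ln n)+10\big)\), if \(\tau\) is superadditive and \(n\ge3\).*

*Proof.* Parts (i) and (ii) follow from Propositions 1 and 2 with \(\delta=0\). For (iii), let \(L=\ln n\ge1\) and \(\delta=1/(e(1+L))\). Since \(|\mathcal B|=n\), Proposition 1(iii) gives \(D_\delta+2\le L+\ln(1+L)+4\). Multiplying by \(1/(1-e\delta)=1+1/L\) adds at most 6. □

In the scalar market of Adelman and Mancini, a fixed sequence therefore earns at least \(1/(5e)\) of the optimal gain under Assumptions 1 and 2.

**5.4. An Open-Loop Index Rule.** The proof of Proposition 2 does not construct a sequence. When features are of comparable size, a greedy rule suffices.

Suppose \(\tau\) is superadditive, and let \(\kappa=\max_j\tau(\{j\})/\min_j\tau(\{j\})\). Start with \(A_0=\emptyset\) and \(\theta_0=0\). At step \(k=0,\dots,n-1\), choose a feature \(j\) attaining
\[
I_k=\max_{j\notin A_k}\frac{e^{-\beta\theta_k}\,E\,w(\{j\}\mid A_k,X_{\theta_k})}{\tau(\{j\})},
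\]
and set \(A_{k+1}=A_k\cup\{j\}\) and \(\theta_{k+1}=\theta_k+\tau(\{j\})\). The expectations are unconditional, so the whole sequence is determined at time zero from \(O(n^2)\) of them.

**Theorem 2.** *Suppose \(\tau\) is superadditive, and let \(R\) be the gain of the index sequence. Then \(V^*\le(\Lambda+e\kappa)R\) for each applicable factor \(\Lambda\) of Theorem 1.*

*Proof.* Put \(I_n=0\). The indices \(I_k\) are nonincreasing, and \(R=\sum_{k<n}I_k(\theta_{k+1}-\theta_k)\). Take \(\delta\) as in the proof of Theorem 1, so that \(e(D_\delta+2)\le\Lambda\).

Let \(\pi\) release single features. Give its \(i\)th release the largest label \(k\in\{1,\dots,n\}\) such that \(b_i\ge2\theta_k\) and \(X_{b_i}\) is \((\theta_k,A_k)\)-safe, or label 0 if there is none. For a release with label \(k\), we have \(A_k\subseteq A(b_i)\), and
\[
e^{-\beta b_i}w(\phi_i\mid O_{i-1}\cup A(b_i),X_{b_i})\le e\,I_k\,\tau(\phi_i).
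\]
This follows from (3) with \(\theta=s=\theta_k\) when \(k\ge1\), and from \(x_0\le X_{b_i}\) when \(k=0\).

Let \(T_k\) be the expected total development time of the releases with label at most \(k\). For \(k<n\), the argument of Step 4, applied to the point mass at \(A_{k+1}\), gives
\[
T_k\le D_\delta\theta_{k+1}+\max_j\tau(\{j\})\le(D_\delta+\kappa)\theta_{k+1}.
\]
Lemma 2 and summation by parts now yield
\[
V^\pi-R\le e\sum_{k<n}(I_k-I_{k+1})T_k\le e(D_\delta+\kappa)R .
\]
The result follows because \(1+eD_\delta\le\Lambda\). □

## 6. Lower Bounds on the Value of Monitoring

**6.1. Sharpness of the Leading Terms.**

**Theorem 3.** *Consider instances satisfying Assumptions 1–3 in which revenue and development time are additive, all features take equally long, and the drivers are independent multiplicative compound Poisson processes.*

*(i) For every \(d\ge1\), the supremum of \(V^*/V^\circ\) over such instances with \(d\) drivers is at least \(ed\).*

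*(ii) As \(n\to\infty\), there are such instances with \(n\) features and \(V^*/V^\circ\ge(e-o(1))\ln n\).*

*Proof.* Both parts use one calculation. Suppose a feature earns at rate \(\alpha(\alpha+\beta)\) until an exponential time of rate \(\alpha\), measured from time zero. If it is released at a deterministic time \(t>0\), its expected gain is
\[
\alpha e^{-(\alpha+\beta)t}\le e^{-\beta t}\min\{\alpha,1/(et)\}. \tag{9}
\]

(i) Fix integers \(Q,B\ge2\). Each driver starts at 1 and is hit at rate 1. A hit carries a mark \(k\), uniform on \(\{0,\dots,Q-1\}\), and multiplies the driver by \(\exp(B^{Q-1-k})\). Let \(y_i(t)\) be the smallest mark received by driver \(i\) up to time \(t\), or \(Q\) if it has not been hit.

For each type \(a\in\{0,\dots,Q\}^d\), put \(\alpha(a)=\sum_ia_i/Q\le d\), and create \(m\) features of development time \(\eta\). Each earns at rate \(\eta\,\alpha(a)(\alpha(a)+\beta)\) as long as \(\ln x_i<B^{Q-a_i}\) for all \(i\).

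Before the \(B\)th shock, this condition is equivalent to \(y(t)\ge a\). Revenue is bounded and discounted, so replacing one condition by the other changes all gains by an amount that tends to zero uniformly as \(B\to\infty\). We may therefore use the condition \(y(t)\ge a\). While it holds, it fails at rate \(\alpha(a)\).

A fixed sequence releases its \(k\)th feature no earlier than \(k\eta\). By (9),
\[
V^\circ\le\int_0^\infty e^{-\beta t}\min\{d,1/(et)\}\,dt=\frac1e\ln\frac1\beta+O(1)\qquad\text{as }\beta\to0 .
\]

Now consider the policy that starts a feature of type \(y(t)\) at each time \(t=0,\eta,\dots,(m-1)\eta\). The function
\[
E\,\alpha(y(t))=\frac dQ\sum_{j=1}^Qe^{-tj/Q}
\]
is decreasing in \(t\), so this policy gains at least
\[
e^{-(d+\beta)\eta}\int_0^{m\eta}e^{-\beta t}\,E\,\alpha(y(t))\,dt .
\]
Letting \(m\to\infty\), then \(\eta\to0\), then \(Q\to\infty\), the expression tends to \(d\ln(1+1/\beta)\). Taking \(\beta\) small proves (i).

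(ii) Let \(L=\ln n\), \(T=\lfloor e^{\sqrt L}\rfloor\) and \(\beta=1/T\). All features take unit time. For each integer \(k\in[L^2,T]\), create a pool of \(\lfloor n/T\rfloor\) features, and put \(\alpha_k=(L-2\sqrt L)/k\). Any remaining features earn nothing. Each feature in pool \(k\) has its own driver, which doubles at rate \(\alpha_k\). The feature earns at rate \(\alpha_k(\alpha_k+\beta)\) until that driver first moves. By (9),
\[
V^\circ\le\sum_{t\ge1}\frac{e^{-\beta t}}{et}=(1+o(1))\frac{\sqrt L}{e}.
\]

Consider the policy that, at time \(k\), starts a feature of pool \(k\) whose driver has not moved. No such feature exists with probability at most \(\exp(-\lfloor n/T\rfloor e^{-L+2\sqrt L})\), which tends to zero. Since \(\alpha_k\le1/L\),
\[
V^*\ge(1-o(1))\sum_{L^2\le k\le T}\alpha_ke^{-k/T}=(1-o(1))L^{3/2}.
\]
Dividing the two bounds proves (ii). □

**6.2. The Role of the Assumptions.** Each of three natural relaxations destroys the bounds, even in a scalar market.

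**Proposition 3.** *There are instances with \(d=1\), superadditive \(\tau\) and \(V^*/V^\circ=\Omega(n)\) if we do any one of the following:*

*(i) drop submodularity from Assumption 1;*

*(ii) drop the condition \(\Phi(x,\xi)\ge x\) from Assumption 3;*

*(iii) charge a cost \(c>0\) whenever a bundle is started, and measure gains net of discounted costs.*

*Proof.* Take \(\beta=\lambda=1\), and let \(\Pi_t\) count the shocks. Development times are additive in (i) and (ii).

(i) Let \(X_t=2^{\Pi_t}\). One feature is a platform that takes time \(T=2n\) and earns nothing itself. Feature \(j\in\{1,\dots,n-1\}\) takes unit time. Once the platform is also released, feature \(j\) earns at rate \(e^T/P(\Pi_T=j)\) while \(\Pi_t\le j\). Building the platform and then feature \(\Pi_T\), if it exists, gains at least \((n-1)e^{-2}/2\).

Under a fixed sequence, nothing is earned before \(T\), and at most \(u\) features are earning at time \(T+u\). Since
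\[
P(\Pi_{T+u}\le j)\le P(\Pi_T\le j)\le2P(\Pi_T=j),
\]
we have \(V^\circ\le\int_0^\infty2ue^{-u}du=2\).

(ii) Let \(x_0=0\) and \(\Phi(x,\xi)=\min\{x,-\xi\}\), where \(P(\xi=j)=2^{-j}\) for \(j\ge1\). Feature \(j\in\{1,\dots,n\}\) takes unit time and earns at rate \(2^j\) while \(X_t\le-j\). Its expected rate at time \(t\) is at most \(2t\), so \(V^\circ\le\int_0^\infty2t^2e^{-t}dt=4\). On the other hand, \(P(X_1=-j)\ge2^{-j}/e\). Waiting until time 1 and building feature \(-X_1\), if it exists, gains at least \(ne^{-3}\).

(iii) Let \(X_t=2^{\Pi_t}\), with additive revenue. Each feature takes time \(1/n\) and earns at a constant rate until the first shock. Choose the rate so that \(w(\{j\}\mid\emptyset,x_0)=(1+1/n)c\). Let larger bundles take \(C|\phi|\) units of time, with \(C\) so large that they cannot recover the cost \(c\).

A single feature started at a fixed time \(t\ge1/n\) has expected profit \(ce^{-t}[(1+1/n)e^{-t}-1]<0\). Hence \(V^\circ=c/n\). Starting single features until the first shock earns
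\[
\frac cn\sum_{k=0}^{n-1}e^{-2k/n}\ge ce^{-2}. \qquad □
\]

## 7. Conclusion

Multiplicative separability makes market information worthless to a release manager who pays no fixed costs. When separability fails but features are substitutes, the worst-case value of that information grows like \(e\) times the number of market drivers. With superadditive development times, it is also at most \((e+o(1))\ln n\). Correlation between drivers does not change either leading term.

Three questions remain open. First, we have not found the exact ratio for a fixed number of drivers; for a scalar market it lies between \(e\) and \(5e\). Second, we do not know whether the term of order \(d^{2/3}\) is needed for dependent drivers. Third, when development times vary widely, our guarantee rests on a fixed point, and it would be useful to compute a comparable sequence in polynomial time.

## Appendix A: Proof of Lemma 3

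By the randomized probability transform, we may write each sample as \(q(U)\), where \(U\) has uniform marginals and \(q\) applies a nondecreasing function to each coordinate. If \(M_U\) is the coordinatewise maximum of the corresponding copies of \(U\), then \(M=q(M_U)\) and \(F(M)\ge F_U(M_U)\). It therefore suffices to treat a law \(P\) with continuous marginals.

Let \(C_0=\mathbb R^m\). At step \(j=1,\dots,m\), let \(y_j\) be the largest \(j\)th coordinate among the samples not yet removed. Remove the sample attaining it, and put \(C_j=C_{j-1}\cap\{x:x_j\le y_j\}\).

By induction, given the samples removed before step \(j\), the remaining \(k-j+1\) samples are i.i.d. with law \(P(\cdot\mid C_{j-1})\). This law has continuous marginals. Conditionally on the earlier steps, \(P(C_j)/P(C_{j-1})\) is thus distributed as the maximum of \(k-j+1\) independent uniform variables. It follows that
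\[
-\ln P(C_m)=\sum_{j=1}^m\frac{\varepsilon_j}{k-j+1}\le\frac{1}{k-m+1}\sum_{j=1}^m\varepsilon_j
\]
for independent exponential variables \(\varepsilon_j\) of mean one. Finally, \(C_m\subseteq\{x:x\le M\}\), so \(F(M)\ge P(C_m)\). □
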